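# A bundle method and lower bounds for sums of convex functions whose smooth weights depend on few factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the number of subgradient evaluations needed to find an $\epsilon$-stationary point of $h(x)=\sum_{i=1}^m p_i(x)f_i(x)$ over a compact convex set in $\mathbb R^n$. The $f_i$ are convex and Lipschitz. The $p_i$ are known probabilities that have Lipschitz gradients and depend on $x$ through $k$ linear factors. General-purpose methods guarantee $O(\epsilon^{-4})$ evaluations. We give a deterministic bundle method whose exponent, for fixed $k$ and up to logarithms, is $\min\{(k+3)/2,\ 4-8/(k+5)\}$, with constants independent of $n$ and $m$. A saving of order $1/k$ in the exponent is the best possible, even with randomization, for all $C^2$ weights whose Jacobian has rank $k$ at an interior point. We also prove a dichotomy for $C^2$ probabilities on $\mathbb R^k$. Deterministic methods attain the dimension-free convex rate $\epsilon^{-2}$, up to logarithms and on every bounded set of factors, if and only if the weights are functions of one linear form.

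**Key words.** Nondifferentiable optimization, decision-dependent probabilities, bundle methods, oracle complexity, weakly convex functions.

## 1 Introduction

We study the problem

$$\text{minimize}\quad h(x):=\sum_{i=1}^m p_i(x)f_i(x)\quad\text{over all}\quad x\in S,\qquad p_i(x)=\pi_i(Ax). \tag{1.1}$$

In stochastic programming, $f_i(x)$ is the cost of scenario $i$ and $p_i(x)$ is its probability, which the decision $x$ influences through the *factors* $Ax\in\mathbb R^k$; cf. [Kiw94, HBT18]. Affine and multinomial logit probabilities have this form with $k\le m-1$, however large $n$ is.

Fix a nonempty compact convex set $U\subset\mathbb R^k$ and a map $\pi$, of class $C^1$ near $U$, with the following property.

**(A1)** Each $\pi(u)$, $u\in U$, is a probability vector. There is $L\ge1$ such that, for every $c\in[-1,1]^m$, the gradient of $\langle c,\pi(\cdot)\rangle$ is bounded by $L$ and $L$-Lipschitz on $U$.

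We call problem (1.1) *admissible* if it is normalized as follows, the dimension $n$ being arbitrary.

**(A2)** The set $S\subset\mathbb R^n$ is nonempty, closed and convex, $\operatorname{diam}S\le1$, $\|A\|\le1$ and $AS\subset U$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and $|f_i|\le1$ on $S$.

A method knows $\pi$, $A$ and $S$, and learns the costs from an oracle. A *call* at $x\in S$ returns $f_i(x)$ and one subgradient $g_{f_i}(x)$ for every $i$. Only calls are counted. On $S$, the Clarke subdifferential [Cla83] of $h$ is

$$\partial h(x)=\sum_{i=1}^m[p_i(x)\partial f_i(x)+f_i(x)\nabla p_i(x)]. \tag{1.2}$$

Let $N_S$ denote the normal cone to $S$. A point $\hat x\in S$ is *$\epsilon$-critical* if $\operatorname{dist}(0,\partial h(\hat x)+N_S(\hat x))\le\epsilon$. A point of $S$ is *$\epsilon$-stationary* if it lies within $\epsilon$ of an $\epsilon$-critical point. Up to constants, this is the usual criterion based on the gradient of the Moreau envelope.

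Kiwiel [Kiw94] gave a bundle method for sums of convex functions with smooth weights and proved that its accumulation points are stationary. He expected the structure of $h$ to give an advantage over general-purpose nonconvex methods, but gave no efficiency estimate. The estimates obtained since then use only the weak convexity of $h$. They give $O(\epsilon^{-4})$ calls for subgradient and bundle methods [DaD19, LMZ23], and Li and Pan [LiP26] showed that this order is optimal for general weakly convex functions. For convex functions, $\epsilon^{-2}$ calls suffice up to logarithms [DaD18].

We ask how much of this gap the structure closes, and when it closes all of it. Our results are as follows.

* **Every fixed $k$ gives an exponent below 4.** Under (A1)–(A2), a deterministic method needs $\epsilon^{-e_k}$ calls up to logarithms, where $e_k=\min\{(k+3)/2,\ 4-8/(k+5)\}$. The constants depend only on $k$ and $L$ (Theorem 3.4).
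* **The optimal exponent is $4-\Theta(1/k)$.** Let $\pi$ be $C^2$, with Jacobian of rank $k$ at an interior point of $U$. Then even randomized methods need $\Omega(\epsilon^{-4+C_*/k})$ calls, where $C_*$ is an absolute constant (Theorem 5.2).
* **Exactly the weights of one factor allow the convex rate.** Let $\pi$ be a $C^2$ probability map on $\mathbb R^k$. If it is a function of one linear form, the complexity is $\epsilon^{-2}$ up to logarithms. Otherwise deterministic methods need $\Omega(\epsilon^{-2-1/27})$ calls for some $U$ (Theorem 6.2).

For $k\ge2$ we do not determine the exact exponent.

Several ingredients have predecessors. Products of convex functions are parametrized by convex problems in [KKY94], and grids of mesh $\sqrt\eta$ in the nonconvex directions appear in [Vav92]. Our bisections adapt the flow trapping and cut-and-flow methods of [BuM20, HoZ23], which treat smooth functions in fixed dimension. We combine them with a multiscale form of Ekeland's principle [Eke74] that resembles recursive regularization [All18]. Hidden paths were used for lower bounds in [Vav93], and recursive versions for smooth functions in fixed dimension appear in [FSP27]. In the Turing model, stationarity for quadratic programs is already CLS-complete with two negative eigenvalues [CLC26]. These results do not cover nonsmooth problems that have few nonconvex directions and arbitrarily many convex ones.

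We state the method in §2 and estimate its cost in §3. Hard functions are constructed in §4 and turned into lower bounds in §5. The dichotomy is proved in §6.

Our notation is standard. We write $|\cdot|$ for the Euclidean norm, $B(x,R)$ for a closed ball, $s_+=\max\{s,0\}$, and $1{:}m$ for $1,\dots,m$. An *$\eta$-minimizer* is a feasible point whose value is within $\eta$ of the minimum. Throughout, $\epsilon\in(0,1/2]$. In §§2–3, $C$ denotes constants depending only on $k$ and $L$.

## 2 The method

We first express $h$ as a minimum of convex functions indexed by $k$ parameters. Let $b(x)=\sum_i f_i(x)\nabla\pi_i(Ax)$. By (A1)–(A2),

$$|b(x)|\le L,\qquad |b(x)-b(x')|\le2L|x-x'|\qquad(x,x'\in S). \tag{2.1}$$

For a diagonal $k\times k$ matrix $\Gamma$ with entries $\Gamma_{jj}\ge\sqrt{2L}$, and for $\zeta\in\mathbb R^k$, let

$$H_\zeta(x)=\max_{u\in U}\Big\{\sum_i\pi_i(u)f_i(x)-\tfrac12|\Gamma u-\zeta|^2\Big\}+\tfrac12|\Gamma Ax-\zeta|^2, \tag{2.2}$$

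$$\zeta(x)=\Gamma Ax-\Gamma^{-1}b(x).$$

**Lemma 2.1.** *Each $H_\zeta$ is convex, and $h(x)\le H_\zeta(x)\le h(x)+|\zeta-\zeta(x)|^2$ for $x\in S$.*

**Proof.** Convexity follows from $\pi\ge0$ on $U$. Taking $u=Ax$ gives the first inequality. For $u=Ax+e\in U$, (A1) yields
$$\sum_i\pi_i(u)f_i(x)\le h(x)+\langle b(x),e\rangle+\tfrac14|\Gamma e|^2 .$$
Expanding the squares in (2.2), we get
$$H_\zeta(x)-h(x)\le\max_e\{\langle\zeta-\zeta(x),\Gamma e\rangle-\tfrac14|\Gamma e|^2\}=|\zeta-\zeta(x)|^2.\qquad\square$$

One call at $x$, followed by the concave maximization in (2.2), gives $H_\zeta(x)$. If $\bar u$ is the maximizer, it also gives the subgradient

$$\sum_i\pi_i(\bar u)g_{f_i}(x)+A^T[b(x)+\Gamma(\zeta(x)-\zeta)]. \tag{2.3}$$

Let $a(x)=(Ax)_1$ denote the first factor. On sets where $a$ varies little, global minimization costs as much as with $k-1$ factors.

**Lemma 2.2.** *Let $\bar x\in S$, $0<w\le R\le1$, $\sigma\in[0,1]$ and $\eta>0$. Let $X\subset S\cap B(\bar x,R)$ be a known nonempty closed convex set on which $a$ varies by at most $2w$. Then an $\eta$-minimizer of $h+\sigma|\cdot-\bar x|$ over $X$ can be found with at most*

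$$C\,(1+Rw/\eta)^{1/2}\,(1+R^2/\eta)^{(k-1)/2}\,(1+R^2/\eta^2) \tag{2.4}$$

*calls.*

**Proof.** Take $\Gamma=\sqrt{2L}\operatorname{diag}(\sqrt{R/w},1,\dots,1)$ and any $x^0\in X$. By (2.1), $\zeta(X)$ lies in the box with center $\zeta(x^0)$ and half-sides $8LR/\Gamma_{jj}$. These equal $4\sqrt{2LRw}$ for $j=1$ and $4\sqrt{2L}\,R$ otherwise. Choose a grid in this box that comes within $\sqrt{\eta/2}$ of each of its points. The size of the grid can be bounded by (2.4) without its last factor.

For each grid point $\zeta$, the vectors (2.3) have norm at most $1+17L\sqrt k$ on $X$. Recall that, on a compact convex set of diameter $D$, the level bundle method [LNN95] finds an $\eta$-minimizer of a convex function with $O(1+G^2D^2/\eta^2)$ calls, where $G$ bounds the subgradients returned. Use it to find an $\eta/2$-minimizer of $H_\zeta+\sigma|\cdot-\bar x|$ over $X$. Among the points found, keep the best for $h+\sigma|\cdot-\bar x|$. If $x^*$ is an exact minimizer, Lemma 2.1 applied to the grid point nearest to $\zeta(x^*)$ shows that the error is at most $\eta$. □

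**Procedure 2.3** (*step from $x$ with data $(X,R,\sigma,\eta)$*).

(i) If $X\cap B(x,R)$ is empty, return $x^+=x$.

(ii) By Lemma 2.2, find an $\eta$-minimizer $y$ of $h+\sigma|\cdot-x|$ over $X\cap B(x,R)$.

(iii) If $h(y)+\sigma|y-x|\le h(x)$, return $x^+=y$. Otherwise return $x^+=x$.

In all cases

$$h(x^+)+\sigma|x^+-x|\le\min\Big\{h(x),\ \eta+\inf_{X\cap B(x,R)}(h+\sigma|\cdot-x|)\Big\}. \tag{2.5}$$

The method bisects the range of $a$ by the strips $X_c=\{x\in S:|a(x)-c|\le w\}$. It has two variants.

* Variant A uses $w=2^{-J}$, where $J$ is the least positive integer with $(J+2)^22^{-J}\le\epsilon$.
* Variant B, for $k\ge3$, uses $w=\epsilon^{8/(k+5)}\in[\epsilon,1)$.

**Algorithm 2.4.**

**Step 0** (*Initiation*). Choose $x\in S$. Set $a_\pm=a(x)\pm2$ and $\sigma=0$.

**Step 1** (*Strip selection*). Set $c=(a_-+a_+)/2$.

**Step 2A** (*Search at all scales*). For $R=1,\frac12,\dots,w$, increase $\sigma$ by $w$ and update $x$ by a step with data $(X_c,R,\sigma,wR/2)$.

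**Step 2B** (*Coarse search and descent*). Update $x$ by a step with data $(X_c,1,0,w)$. Then repeat the following $\lfloor4w/\epsilon^2\rfloor+1$ times. Compute $x^+$ with data $(S,\epsilon,0,\epsilon^2/4)$. If $h(x^+)>h(x)-\epsilon^2/4$, terminate with $x$; otherwise set $x=x^+$.

**Step 3** (*Interval updating*). If $a(x)\le c$, set $a_+=c$. Otherwise set $a_-=c$.

**Step 4** (*Stopping test*). In Variant A, terminate with $x$ if $a_+-a_-\le2w$. In all other cases go to Step 1.

Each variant executes only its own Step 2. Variant A asks for an accuracy proportional to the radius searched, so every convex subproblem costs $O(w^{-2})$ calls. Variant B searches the strip coarsely and then descends until the strip becomes a barrier. As in [Kiw94], the accumulated linearizations of the $f_i$ remain valid in all subproblems, although our estimates do not use this.

## 3 Efficiency

Say that $X\subset S$ is *$(\sigma,\alpha)$-sealed at $x$* if
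$$h(y)+\sigma|y-x|\ge h(x)-\alpha\quad\text{for all }y\in X.$$
This is the unreachability of [HoZ23] with an error term.

**Lemma 3.1.** (i) *A set that is $(\sigma,\alpha)$-sealed at $x$ remains so after any step whose parameter is $\sigma'\ge\sigma$.*

(ii) *Let $S\cap B(x,r)$ be $(\sigma,\alpha)$-sealed at $x\in S$. If $r\le\epsilon$, $\alpha<\tau r$ and $\sigma+\tau\le\epsilon$ for some $\tau>0$, then $x$ is $\epsilon$-stationary.*

**Proof.** (i) By the triangle inequality and (2.5),
$$h(y)+\sigma|y-x^+|\ge h(x)-\alpha-\sigma|x^+-x|\ge h(x^+)-\alpha .$$

(ii) Let $\hat x$ minimize $h+(\sigma+\tau)|\cdot-x|$ over $S\cap B(x,r)$. Comparison with $x$ gives $\tau|\hat x-x|\le\alpha$, so $|\hat x-x|<r$. Thus $\hat x$ is a local minimizer over $S$, and the necessary optimality condition shows that it is $(\sigma+\tau)$-critical. □

**Lemma 3.2.** *Variant A makes $(J+1)^2$ steps and returns an $\epsilon$-stationary point.*

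**Proof.** There are $J+1$ rounds of $J+1$ steps. We claim that, after the step with radius $R$, the strip $X_c$ is $(\sigma,wR/2)$-sealed at $x^+$.

Let $y\in X_c$ and suppose first that $|y-x|>R$. Then $R<1$, and the claim for the preceding step gives
$$h(y)+\sigma|y-x|\ge h(x)-wR+w|y-x|\ge h(x).$$
Together with (2.5), this shows that every $y\in X_c$ satisfies
$$h(y)+\sigma|y-x|\ge h(x^+)+\sigma|x^+-x|-wR/2 .$$
The triangle inequality now proves the claim.

Each round starts with $a_+-a_-\ge4w$, so the relation $a_-\le a(x)\le a_+$ persists. The two initial strips $X_{a_\pm}$ are empty. By the claim and Lemma 3.1(i), both final strips are $(\sigma,w^2/2)$-sealed at the final $x$. They cover $S\cap B(x,w)$, because $a_+-a_-=2w$. Since $\sigma+w\le(J+2)^2w\le\epsilon$, Lemma 3.1(ii) applies with $r=\tau=w$. □

**Lemma 3.3.** *Variant B returns an $\epsilon$-stationary point within $\log_2(4/w)$ rounds.*

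**Proof.** At termination, (2.5) shows that $S\cap B(x,\epsilon)$ is $(0,\epsilon^2/2)$-sealed at $x$. Hence Lemma 3.1(ii) applies with $r=\tau=\epsilon$.

Until termination, the method maintains

$$a_-<a(x)<a_+,\qquad h(x)<h(y)\quad\text{for all }y\in X_{a_-}\cup X_{a_+}. \tag{3.1}$$

Indeed, (3.1) holds initially and implies $a_-+w<a(x)<a_+-w$. Therefore neither a move into $X_c$ nor a move of length at most $\epsilon\le w$ takes $a(x)$ out of $(a_-,a_+)$. No step increases $h$, so (3.1) persists during Step 2B. The coarse step gives $h(x)\le\inf_{X_c}h+w$, and the following steps decrease $h$ by more than $w$. Thus (3.1) also survives Step 3. Finally, (3.1) forces $a_+-a_->2w$, while each round halves this difference. □

We can now count the calls.

**Theorem 3.4.** *Under (A1)–(A2), Algorithm 2.4 finds an $\epsilon$-stationary point. The number of calls is at most*

$$C\epsilon^{-(k+3)/2}\log^{k+5}(1/\epsilon)\quad\text{in Variant A},$$

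$$C\epsilon^{-4+8/(k+5)}\log(1/\epsilon)\quad\text{in Variant B }(k\ge3),$$

*where $C$ depends only on $k$ and $L$.*

**Proof.** By (2.4), each step on a strip costs at most $Cw^{-(k+3)/2}$ calls. In Variant A we have $J=O(\log(1/\epsilon))$ and $w>\epsilon/(2(J+1)^2)$, so Lemma 3.2 gives the first bound. In Variant B, each local step costs $C\epsilon^{-2}$ calls; use (2.4) with both $R$ and $w$ replaced by $\epsilon$. A round therefore costs $C(w^{-(k+3)/2}+w\epsilon^{-4})$ calls, and Lemma 3.3 gives the second bound. □

## 4 Hard functions

In this section we work with a single function, without weights, and $C$ denotes absolute constants.

Let $Z=\prod_bZ_b$ be a finite product of compact convex sets containing the origin, called *blocks*. A *task* is a continuous, directionally differentiable function $P:Z\to\mathbb R_+$ with an oracle $z\mapsto(P(z),g(z))$. It has *bounds* $(G_b,\rho_b,V_b)$ if, for all $z,z'\in Z$,

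$$|g_b(z)|\le G_b,\qquad P(z')\ge P(z)+\langle g(z),z'-z\rangle-\tfrac12\sum_b\rho_b|z_b'-z_b|^2, \tag{4.1}$$

and if, whenever $P(z)>0$, there is a feasible direction $\dot z$ with

$$P'(z;\dot z)\le-1,\qquad|\dot z_b|\le V_b\quad\text{for all }b. \tag{4.2}$$

A random task *resists $N$ calls with risk $\beta$* if every randomized method that makes $N$ calls sees a value below 1 with probability at most $\beta$.

Our starting point is classical; cf. [NeY83, BGP17]. The *basic task of size $N$* is
$$P(z)=1+\max_i\xi_iz_i\quad\text{on }[-1,1]^{4N},$$
where the $\xi_i$ are independent fair signs. Its oracle returns the gradient of the first maximal term.

**Lemma 4.1.** *The basic task has values in $[0,2]$ and bounds $(1,0,2\sqrt N)$. It resists $N$ calls with risk $e^{-N/2}$.*

**Proof.** Condition (4.1) is clear. For (4.2), take $\dot z_i=-\xi_i$ if $\xi_iz_i>-1$, and $\dot z_i=0$ otherwise.

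To answer a call, inspect the signs in order of decreasing $|z_i|$, breaking ties by index, and stop as soon as $\xi_iz_i\ge0$. If the scan stops, the signs inspected determine the answer, and the value is at least 1. A sign inspected for the first time stops the scan with conditional probability at least $1/2$. A value below 1 therefore requires that all $4N$ first inspections produce at most $N$ stops. By Hoeffding's inequality, this has probability at most $e^{-N/2}$. □

We next join $K$ tasks into a *chain*, in which they must be solved one after another. All $K$ tasks use the same variables.

Fix integers $d\ge1$, $M\ge4$ and $1\le K\le M$. Let $P_1,\dots,P_K$ be tasks on $Z$ with values in $[0,5]$. Add one block
$$(t,v)\in[0,12K]\times B(0,2M)\subset\mathbb R^{1+d}.$$
Let $\gamma_1=0$, and choose $\gamma_2,\dots,\gamma_{K+1}\in B(0,M)$ and $\nu_1,\dots,\nu_K\in B(0,1)$. Let $\chi(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. With $t_j=6j-3$, define two curves

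$$\gamma(t)=\sum_{j=1}^K\chi(t-t_j)(\gamma_{j+1}-\gamma_j),\qquad
\varphi(t)=\gamma(t)+\sum_{j=1}^K[\chi(t-t_j+2)-\chi(t-t_j)]\nu_j .$$

Put $r=|v-\varphi(t)|$, $\varrho=|v-\gamma(t)|$, $\omega=r/(1+r)$ and $\Lambda=31K$. The *pieces* of the chain are, for $j=1{:}K$,

$$\begin{aligned}
E_0&=-t+\omega,\\
E_j&=-t+P_j(z)-6\operatorname{dist}(t,[t_j-2,t_j])^2,\\
W_0&=t+6-2\Lambda\big[(3-\varrho)_+^2+(1-t)_+^2\big],\\
W_j&=t+6-2\Lambda\big[(1-M\omega)_+^2+(t_j-t)_+^2+(t-t_j-1-\omega)_+^2\big].
\end{aligned} \tag{4.3}$$

Let $F$ be their maximum. The chain is
$$P=(F+12K)/(6K).$$
Its oracle differentiates the first active piece in a fixed order. In doing so it uses the oracle of $P_j$, and takes the gradients of $r$ and $\varrho$ to be zero where these functions vanish.

We call $W_0,\dots,W_K$ the *walls*. The wall $W_0$ confines low values to a tube around $\gamma$. The wall $W_j$ closes this tube except for a small door near $\gamma_j+\nu_j$. The piece $E_0$ points towards that door, but it is hidden under $E_j$ as long as $P_j\ge1$.

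Three facts follow from (4.3) and $2t+6<\Lambda$.

* **(F1)** We have $-t\le E_0\le F\le t+6$, so $0\le P\le5$. Moreover, $P=0$ only if $(t,v)=(12K,\gamma_{K+1})$.
* **(F2)** A wall whose bracket is at least 1 is inactive, even if it is raised by $\Lambda$.
* **(F3)** For $j\ge1$, $E_j$ is inactive unless $t_j-3<t<t_j+1$. Hence at most one such piece is active.

**Lemma 4.2.** *Let $P_1,\dots,P_K$ have common bounds $(G_b,\rho_b,V_b)$. Then the chain has bounds $(G_b/(6K),\rho_b/(6K),84KV_b)$ on the old blocks and $(CM^2,CM^4,CKM^2)$ on the new one.*

**Proof.** We have $|\gamma|\le M$, $|\varphi-\gamma|\le1$, $|\varphi'-\gamma'|\le3/2$ and $|\varphi'|\le4M$. The derivatives of both curves are $CM$-Lipschitz. Hence $r$ and $\varrho$ are $CM$-Lipschitz and satisfy (4.1) with $G=\rho=CM$.

Each wall, and also $E_0$, has the form $\Psi(t,r)$ or $\Psi(t,\varrho)$. Here $\Psi$ is nondecreasing in its second argument, $|\nabla\Psi|\le CKM$, and $\nabla\Psi$ is $CKM^2$-Lipschitz. A first-order expansion of $\Psi$ gives (4.1) for these pieces, with $G=CKM^2$ and $\rho=CKM^4$. The same constants serve for the dependence of $E_j$ on $t$. Property (4.1) passes to a maximum when the gradient of any active piece is used. Dividing by $6K$, we obtain (4.1) for $P$.

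For (4.2), let $P>0$. We find a feasible direction along which every active piece has derivative at most $-1$. If some $E_j$, $j\ge1$, is active and $P_j(z)>0$, let $\dot z$ be 14 times the direction (4.2) for $P_j$. By (F3), any $|\dot t|\le1$ then gives $\dot E_j\le1+12-14=-1$. Otherwise let $\dot z=0$. We consider two cases.

First, let $r=0$. All walls are inactive by (F2), and $P>0$ implies $t<12K$. Take $\dot t=1$ and $\dot v=\varphi'(t)$, which is feasible because $|v|<2M$. Then $\dot E_0=-1$. If $E_j$ is active with $P_j(z)=0$, its distance term vanishes, so $\dot E_j=-1$ as well.

Second, let $r>0$. An active $E_j$ now has $P_j(z)\ge\omega>0$ and has been dealt with. Let $e=(v-\varphi(t))/r$. Take $\dot t=-1$ if $t>0$, $\dot t=0$ if $t=0$, and
$$\dot v=\dot t\,\varphi'(t)-32M^2e .$$
If $|v|=2M$, then $\langle v/|v|,e\rangle\ge(M-1)/(3M+1)\ge1/5$, so $\dot v$ points strictly inwards. Since $1+r\le4M$, we get $\dot\omega\le-2$ and $\dot E_0\le-1$.

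At $t=0$ no wall is active, so let $t>0$. Every term in the bracket of $W_j$, $j\ge1$, has nonnegative derivative, whence $\dot W_j\le-1$. If $W_0$ is active, then $\varrho>2$ and
$$\langle(v-\gamma(t))/\varrho,\,e\rangle\ge(\varrho-1)/(\varrho+1)>1/3 .$$
Thus $\dot\varrho\le3/2-32M^2/3<0$, and $\dot W_0\le-1$.

Multiplying the direction by $6K$ gives (4.2). □

A *random chain* has independent $P_j$, $\nu_j$ and $\gamma_{j+1}$, $j=1{:}K$, the vectors being uniform in their balls.

**Lemma 4.3.** *If each $P_j$ resists $N$ calls with risk $\beta$, then the random chain resists $KN$ calls with risk $K\beta+KN(6/M)^d$.*

**Proof.** Divide the calls into $K$ *epochs* of $N$ calls, and let
$$\bar W_j(t)=t+6-2\Lambda(t_j-t)_+^2 .$$
We run the method against a simulator. In epoch $j$, the simulator knows $P_i$, $\nu_i$ and $\gamma_{i+1}$ for $i<j$. On a call at $(t,v,z)$, it calls $P_j$ at $z$ and answers for $F$ as follows.

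1. If $t<t_j-2$, it gives the true answer. By (F2)–(F3), the available data determine this answer.
2. If $t_j-2\le t<t_j$, it answers for $\max\{E_j,W_0,\bar W_j\}$, with $\bar W_j$ in the place of $W_j$. Here $\gamma(t)=\gamma_j$ is known.
3. If $t\ge t_j$, it answers for $\bar W_j(t)=t+6$.

A call of epoch $j$ is *lucky* if

$$\big(|t-t_j|\le1\ \text{ and }\ r<2/M\big)\quad\text{or}\quad\big(t>t_j+1\ \text{ and }\ \varrho<3\big). \tag{4.4}$$

The simulated answer is true whenever the call is not lucky and $P_j(z)\ge1$. To see this, note that $r\ge2/M$ implies $M\omega\ge1$. In case 2 we have $E_0<E_j$, so only $E_j$, $W_0$ and $W_j$ can be active. If $t\le t_j-1$, neither $W_j$ nor $\bar W_j$ is active. If $t>t_j-1$, these two have the same value and gradient. In case 3, $W_j$ or $W_0$ equals the upper bound $t+6$. Every active piece is then a wall with zero bracket, and so has the simulated gradient.

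In the simulation, the calls of epoch $j$ are independent of $\nu_i$ and $\gamma_{i+1}$ for $i\ge j$. If $|t-t_j|\le1$, then $\varphi(t)$ is a convex combination of $\gamma_j+\nu_j$ and $\gamma_{j+1}$. If $t>t_j+1$, then $\gamma(t)$ is a convex combination of at most two of $\gamma_{j+1},\dots,\gamma_{K+1}$. In either case one coefficient is at least $1/2$. Comparing volumes, we find that each call is lucky with probability at most $(6/M)^d$.

The task $P_j$ is not used before epoch $j$. During this epoch, the method and the simulator together form a randomized method for $P_j$. They therefore see a value $P_j<1$ with probability at most $\beta$. Outside all these events, the true run coincides with the simulated one. Every simulated value of $F$ is at least $-6K$, so $P\ge1$ at all calls. □

## 5 Lower bounds

Let $\pi$ be $C^2$ near $u^0$. The *index* of $\pi$ at $u^0$ is the largest number of negative eigenvalues of $\nabla^2\langle\pi,\ell\rangle(u^0)$, as $\ell$ ranges over the affine maps $\mathbb R^k\to\mathbb R^m$. The choice $\ell(u)=-D\pi(u^0)(u-u^0)$ gives the Hessian $-2D\pi(u^0)^TD\pi(u^0)$. Hence

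$$\text{index of $\pi$ at }u^0\ \ge\ \operatorname{rank}D\pi(u^0). \tag{5.1}$$

In this section we assume (A1) and let $\kappa$ be the index at some interior point $u^0$ of $U$. We also allow $\kappa=0$ with any $u^0\in U$ and no further assumption. The next lemma converts tasks into admissible problems with the given weights.

**Lemma 5.1.** *For each $C_0\ge1$ there is $c_0>0$, depending also on $\pi$, $U$ and $u^0$, with the following property. Let $Z$ have at most $C_0$ blocks. Let bounds $(G_b,\rho_b,V_b)$ be given such that the blocks with $\rho_b>0$ have total dimension at most $\kappa$. Suppose that $T\ge1$, $\lambda\in(0,1]$ and $\theta_b>0$ satisfy*

$$\max\Big\{\frac{\lambda G_b}{\theta_b},\ \frac{\lambda\rho_b}{\theta_b^2},\ \theta_b\operatorname{diam}Z_b,\ \frac{\theta_bV_b}{\lambda\sqrt T}\Big\}\le C_0\quad\text{for all }b. \tag{5.2}$$

*Then there are $A$, $S$ and an affine bijection $Z\to S$ such that every task $P\le C_0$ with these bounds defines an admissible problem. Each call to this problem is answered by one call to $P$. For $\epsilon\le c_0/\sqrt T$, every $\epsilon$-stationary point corresponds to a point $z$ satisfying*

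$$P(z)\le\frac1{\lambda\sqrt T},\qquad|z_b-\hat z_b|\le\frac1{\theta_b\sqrt T}\quad\text{for all }b, \tag{5.3}$$

*where $\hat z$ is some zero of $P$.*

**Proof.** Choose $\ell$ such that the Hessian of $q=\langle\pi,\ell\rangle$ at $u^0$ is negative definite on a subspace $Y$ of dimension $\kappa$; take $\ell=0$ if $\kappa=0$. After scaling $\ell$, each $\ell_i-q$ and its gradient are bounded by $1/2$ near $u^0$. Also, $-q$ is strongly convex near $u^0$ on $u^0+Y$, with some modulus $\mu>0$.

Write $x=(u,y)$ and $Ax=u$. Multiply block $b$ by $c_1\theta_b$. Place the blocks with $\rho_b>0$ isometrically in $u^0+Y$, with the origin at $u^0$, and let the others form $y$. Let $S$ be the resulting set, and put $h_0(x)=c_2\lambda P(z)$.

By (5.2), we may choose $c_1$ so small that $\operatorname{diam}S\le1$ and $AS$ lies in $U$ and in the above neighborhood. We then choose $c_2$ so small that $h_0$ and its oracle vectors are bounded by $1/2$, and (4.1) holds for $h_0$ with modulus $\mu$ in $u$ and $0$ in $y$. Define
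$$f_i(x)=h_0(x)+\ell_i(u)-q(u)\qquad(x\in S).$$
The induced oracle vectors have norm at most 1 and satisfy the subgradient inequality on $S$. The supremum of these linearizations extends $f_i$ to a convex 1-Lipschitz function on $\mathbb R^n$. Thus the problem is admissible. Since $\sum_i\pi_i=1$, we have $h=h_0$ on $S$.

At an $\epsilon$-critical point $\hat x$, (1.2) gives $h'(\hat x;\dot x)\ge-\epsilon|\dot x|$ for every feasible direction. If $P(\hat z)>0$, then (4.2) and (5.2) give a direction with $h'(\hat x;\dot x)\le-c_2\lambda$ and $|\dot x|\le c_1C_0^2\lambda\sqrt T$. This is impossible for small $c_0$, so $P(\hat z)=0$. As $h$ is $(1+L)$-Lipschitz on $S$, a further decrease of $c_0$ gives (5.3). □

In the next two proofs, $C_0$ does not depend on $T$, and we take $T=\lfloor(c_0/\epsilon)^2\rfloor$. The first proof uses chains whose tasks are themselves chains.

**Theorem 5.2.** *Suppose that a randomized method makes at most $N$ calls and, for every admissible problem, returns an $\epsilon$-stationary point with probability at least $1/2$. Then $N=\Omega(\epsilon^{-2})$ as $\epsilon\to0$. If $\pi$ is $C^2$ near an interior point of $U$ and has index $\kappa\ge1$ there, then also*
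$$N=\Omega(\epsilon^{-4+C_*/\kappa}),$$
*where $C_*$ is an absolute constant. The implied constants depend on $\pi$ and $U$.*

**Proof.** For the first bound, apply Lemma 5.1 to the basic task of size $T$, with $\lambda=\theta=2/\sqrt T$. By (5.3), a correct output has $P<1$. Counting the output as one more call, we get $N\ge T$ from Lemma 4.1.

We prove the second bound with $C_*=6560$, without trying to optimize this value. By the first bound, we may assume that $\kappa\ge3280$. Let $I\ge1$ be the largest integer with $1640\cdot2^I\le\kappa$. Divide each of the intervals
$$[2^{-i-1},2^{-i}]\quad\text{and}\quad[1-2^{-i},1-2^{-i-1}],\qquad i=1{:}I,$$
into ten equal parts. This gives points $2^{-I-1}=s_0<\dots<s_J=1-2^{-I-1}$, where now $J=20I$. The gaps $\Delta_j=s_j-s_{j-1}$ satisfy

$$10\Delta_j\le\min\{s_j,1-s_j\}. \tag{5.4}$$

Let $P^0$ be the basic task of size $T$. For $j=1{:}J$, let $P^j$ be a random chain of independent copies of $P^{j-1}$, with
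$$K_j=M_j=\lceil T^{\Delta_j}\rceil,\qquad d_j=2/\Delta_j .$$
The new blocks have total dimension $20\sum_{i=1}^I(40\cdot2^i+1)\le1640\cdot2^I\le\kappa$.

Below, $\lesssim$ and $\asymp$ hide constants depending on $I$. By Lemma 4.3, $P^J$ resists $N_J=T\prod_jK_j\asymp T^{2-2^{-I}}$ calls with risk at most
$$N_Je^{-T/2}+N_J\sum_j(6/M_j)^{d_j}.$$
This risk tends to zero, because $M_j^{d_j}\ge T^2$.

It remains to verify (5.2). Let $\lambda_j=T^{s_j-1}$ and $\lambda=\lambda_J$, so that $\lambda_j\asymp\lambda/\prod_{i>j}K_i$. By Lemma 4.2, the block added at level $j\ge1$ satisfies, in $P^J$,
$$\lambda G_j\lesssim\lambda_jM_j^2,\qquad\lambda\rho_j\lesssim\lambda_jM_j^4,\qquad\operatorname{diam}Z_j\lesssim M_j,\qquad V_j/\lambda\lesssim M_j^3/\lambda_j .$$
Take $\theta_j=\sqrt{\lambda_j}M_j^2$. Up to constants, the four terms in (5.2) are at most
$$\sqrt{\lambda_j},\qquad1,\qquad T^{(s_j-1+6\Delta_j)/2},\qquad T^{(10\Delta_j-s_j)/2}.$$
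All of them are at most 1, by (5.4). The basic block has $\lambda G_0\lesssim\lambda_0$, $\rho_0=0$, $\operatorname{diam}Z_0=4\sqrt T$ and $V_0/\lambda\lesssim\sqrt T/\lambda_0$. Since $s_0\le1/4$, we may take $\theta_0=\lambda_0$.

Finally, $\lambda\ge T^{-1/4}$, so a correct output has $P^J<1$ by (5.3). Hence $N\ge N_J=\Omega(\epsilon^{-4+2^{1-I}})$, and $2^{1-I}<6560/\kappa$. □

With only two nonconvex directions, a door cannot be hidden from $\epsilon^{-2}$ calls. We therefore allow lucky calls, and conceal them afterwards by additional convex terms.

**Theorem 5.3.** *Let $\pi$ be $C^2$ near an interior point of $U$ and have index at least 2 there. Then a deterministic method that finds an $\epsilon$-stationary point of every admissible problem needs $\Omega(\epsilon^{-2-1/27})$ calls in the worst case.*

**Proof.** Let $K=\lfloor T^{1/54}\rfloor$, $M=K^3$ and $d=1$. Form a random chain of basic tasks of size $T$. We show that $KT$ calls do not suffice.

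*The modified chain.* Take an independent basic task $1+\psi(y)$ of size $KT$ on a new block, where $\psi(y)=\max_i\xi_iy_i$. Let $\psi_Q(y)=\max_{i\in Q}\xi_iy_i$. Given index sets $Q_1\subset\dots\subset Q_K$, add $\Lambda\psi(y)$ to every wall in (4.3). For each nonempty $Q_j$, add also the piece
$$D_j=\bar W_j(t)+\Lambda\psi_{Q_j}(y).$$
Let $\tilde F$ be the new maximum and $\tilde P=(\tilde F+12K)/(6K)$. Then $0\le\tilde P\le11$, and every zero of $\tilde P$ has $v=\gamma_{K+1}$. Its oracle may differentiate any active piece, using any maximal term of $\psi$ or $\psi_{Q_j}$.

The bounds of Lemma 4.2 remain valid, and the new block has bounds $(6,0,30K|Q_K|^{1/2})$. Only (4.2) needs comment. Before multiplying by $6K$, extend the direction found there by
$$\dot y_i=-5\xi_i\ \text{ if }i\in Q_K\text{ and }\xi_iy_i>-1,\qquad\dot y_i=0\ \text{ otherwise}.$$
Then $\dot\psi\le0$, so the argument for the walls is unchanged; cf. (F2). An active $D_j$ has $t>t_j-1$ and $\psi_{Q_j}>-1$. Hence $\dot D_j\le1+4\Lambda-5\Lambda\le-1$. The one new case is $t=12K$, $r=0$, $\tilde P>0$. There only pieces $D_j$ are active, and we move $y$ alone.

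*Scaling.* Suppose that $|Q_K|\le12KT/M$, and let $\lambda=(KT)^{-1/2}$. Up to absolute constants, the bounds and our choices of $\theta_b$ are as follows.

| block | $G_b$ | $\rho_b$ | $V_b$ | diameter | $\theta_b$ |
|---|---|---|---|---|---|
| $z$ | $1/K$ | $0$ | $K\sqrt T$ | $\sqrt T$ | $\lambda/K$ |
| $(t,v)$ | $M^2$ | $M^4$ | $KM^2$ | $M$ | $\sqrt\lambda M^2$ |
| $y$ | $1$ | $0$ | $\sqrt T$ | $\sqrt{KT}$ | $\lambda$ |

For the block $(t,v)$, the last two terms in (5.2) are of orders $(K^{35}/T)^{1/4}$ and $(K^{53}/T)^{1/4}$. These and all the other terms are bounded, so Lemma 5.1 applies. Since $\sqrt\lambda M^2\sqrt T\ge1$, (5.3) shows that a correct output has $|v-\gamma_{K+1}|\le1$.

*The simulation.* Consider a deterministic method that makes at most $KT$ calls. We may assume that it never repeats a call. Run it against the simulator of Lemma 4.3, with $N=T$ and the following changes.

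* At each call, the simulator also calls $\psi$ at $y$ and records the maximal index returned.
* It adds $\Lambda\psi(y)$ to the walls and to $\bar W_j$. In cases 1 and 2 of epoch $j$, it includes the pieces $D_i$, $i<j$.
* After epoch $l$, it learns $\nu_l$ and $\gamma_{l+1}$. It defines $Q_l$ as the set of indices recorded at all lucky calls made so far with $t<t_{l+1}$, where $t_{K+1}=\infty$.

By (4.4), the data known after epoch $l$ determine $Q_l$. Thus the independence used in Lemma 4.3 is preserved, and each call is lucky with probability at most $6/M$. By Markov's inequality, $|Q_K|>12KT/M$ has probability at most $1/2$. By Lemma 4.1, the probability of seeing $P_j<1$ in some epoch $j$, or of seeing $\psi<0$, is at most $(K+1)e^{-T/2}$. The output is independent of $\gamma_{K+1}$, so it has $|v-\gamma_{K+1}|\le1$ with probability at most $1/M$. For large $T$, we may fix a realization in which none of these events occurs.

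*Consistency.* We check that every simulated answer is valid for the resulting $\tilde F$. Consider a call of epoch $j$. In case 1 the answer is true, since the pieces $D_i$, $i\ge j$, are inactive.

In cases 2 and 3, no true piece exceeds the simulated value. In case 2, this follows from $E_0<E_j$, (F2)–(F3), and the fact that $W_j+\Lambda\psi$ and all $D_i$, $i\ge j$, are at most $\bar W_j+\Lambda\psi$. In case 3, every piece is at most $t+6+\Lambda\psi$, because $\psi\ge0$.

It remains to match an answer taken from $\bar W_j+\Lambda\psi$, the only simulated piece that is not a true one. Such an answer requires $t>t_j-1$. If the call is not lucky, a raised wall has the same value and gradient, as in Lemma 4.3. If it is lucky, take the least $l\ge j$ with $t<t_{l+1}$. Then $l=j$ or $t\ge t_l$, so $\bar W_l$ and $\bar W_j$ have the same value and derivative at $t$. The recorded index lies in $Q_l$, so $D_l$ gives the simulated answer.

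Let the oracle of $\tilde P$ repeat the simulated answers at the points called. The true run then equals the simulated run, and its output is not $\epsilon$-stationary. Finally, $KT=\Omega(\epsilon^{-2-1/27})$. □

## 6 The weights that allow the convex rate

It remains to identify the weights to which Theorem 5.3 does not apply.

**Lemma 6.1.** *Let $\pi:\mathbb R^k\to\mathbb R^m$ be $C^2$, with index at most 1 everywhere. Then $\pi$ is a function of one linear form.*

**Proof.** Let $q=\pi_i$, and suppose that $\nu:=\nabla q(u^0)\ne0$. Let $\ell$ have $i$th component $\beta-\tau\langle\nu,u-u^0\rangle$ and all other components zero. The Hessian of $\langle\pi,\ell\rangle$ at $u^0$ is
$$\beta\nabla^2q(u^0)-2\tau\nu\nu^T .$$
Suppose that $\langle e,\nabla^2q(u^0)e\rangle\ne0$ for some $e\perp\nu$. A suitable $\beta=\pm1$ and a large $\tau$ would then make this Hessian negative definite on the span of $e$ and $\nu$, contrary to the assumption. Hence, wherever $\nabla q\ne0$, the quadratic form $\nabla^2q$ vanishes on $\nabla q^\perp$.

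Near such a point, choose orthogonal coordinates $(u',u_k)$ with the last axis along $\nabla q$. Write the level sets $q=s$ as graphs $u_k=\phi(u',s)$. Differentiating $q(u',\phi(u',s))=s$ twice in $u'$ shows that each $\phi(\cdot,s)$ is affine. Consequently $\partial_s\phi=1/\partial_kq$ is affine in $u'$ as well.

Let $H$ be the hyperplane through $u^0$ with normal $\nu$. Consider the points of $H$ where $\nabla q$ is a nonzero multiple of $\nu$, and let $O$ be the component of this set that contains $u^0$. By the preceding paragraph, $O$ is open in $H$, and $1/\langle\nabla q,\nu\rangle$ is locally affine on $O$. Since $O$ is connected, this is the restriction of a single affine function. Thus $|\nabla q|$ is bounded away from zero on bounded subsets of $O$. Therefore $O$ is also closed, and $O=H$.

Suppose now that $\nabla\pi_i(u^0)$ and $\nabla\pi_j(u^1)$ are linearly independent. The two corresponding hyperplanes meet, and at a common point $\nabla\pi_i$ and $\nabla\pi_j$ are still independent. This is impossible if $i=j$, and contradicts (5.1) if $i\ne j$. Hence all gradients of all components are multiples of one vector. □

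Combining the preceding results, we obtain the dichotomy.

**Theorem 6.2.** *Let $\pi$ be a $C^2$ map from $\mathbb R^k$ into the set of probability vectors. Exactly one of the following holds.*

(i) *The map $\pi$ is a function of one linear form. For every nonempty compact convex $U$, a deterministic method finds $\epsilon$-stationary points of all admissible problems with $O(\epsilon^{-2}\log^6(1/\epsilon))$ calls, and even randomized methods need $\Omega(\epsilon^{-2})$ calls.*

(ii) *There is a point $u^0$ such that, for every compact convex $U$ containing $u^0$ in its interior, deterministic methods need $\Omega(\epsilon^{-2-1/27})$ calls.*

**Proof.** Assumption (A1) holds on every such $U$. If $\pi(u)=\tilde\pi(\langle e,u\rangle)$ with $|e|=1$, replace $A$ by $e^TA$ and apply Theorem 3.4 with $k=1$. The lower bound is that of Theorem 5.2. Otherwise Lemma 6.1 gives a point of index at least 2, and Theorem 5.3 applies. □

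**Remark 6.3.** Consider affine or logit probabilities of $m$ scenarios, with Jacobian of rank $k=m-1$ and with $U$ having interior points. Up to logarithms, two scenarios cost $\epsilon^{-2}$ calls. For deterministic methods, three scenarios cost between $\epsilon^{-2-1/27}$ and $\epsilon^{-5/2}$. As $m$ grows, the optimal exponent is $4-\Theta(1/m)$, with or without randomization.

**Remark 6.4.** Nonlinear weights can lose the convex rate with only two scenarios. For instance, $\pi_1(u)=u_1u_2$ and $\pi_2=1-\pi_1$ on $[0,1]^2$ describe two independent components in series, and have index 2. Nor does it help to make the weights nearly constant. Replacing $\pi$ by $(1-s)\bar p+s\pi$, with a fixed probability vector $\bar p$ and any $s\in(0,1]$, leaves the index unchanged, and hence also the exponents of our lower bounds.

**Remark 6.5.** The constant in Theorem 3.4 grows at least exponentially with $k$, so the method is meant for few factors. We do not know the exact exponent for any $k\ge2$, nor whether Theorem 5.3 holds for randomized methods.
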